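\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Exponential Classical Relaxation Does Not Imply Random Matrix Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Andreev, Agam, Simons and Altshuler asserted that the energy averaged level statistics of an individual quantum system follow random matrix theory whenever its classical limit is chaotic and relaxes exponentially. A short argument shows that this assertion, as stated, is false. On a closed surface with no nontrivial isometry we construct Schr\"odinger operators, with or without a weak magnetic field, whose classical flow is Anosov and exponentially mixing. In the semiclassical limit at least $4/7$ of their levels have a neighbor within any given fraction of the mean spacing. We then give an elementary proof of a substitute. Unitary Wigner--Dyson statistics hold once a Gaussian Hermitian matrix is added, provided that the resulting level broadening is much larger than the error in the Weyl law and much smaller than the averaging band. The Bohigas--Giannoni--Schmit conjecture for generic systems is neither proved nor refuted.
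\end{abstract}

\maketitle

Random matrix theory (RMT)~\cite{Mehta} predicts the fluctuations of a quantum spectrum from its symmetry class alone. Its most visible prediction is level repulsion: two levels are seldom much closer than the mean spacing. For an ensemble of Hamiltonians, such predictions are statements of probability theory. For a single Hamiltonian the only available average is over energy, and one must ask what takes the place of the ensemble. Bohigas, Giannoni and Schmit (BGS)~\cite{BGS} conjectured that classical chaos does.

The conjecture has been pursued mainly in two ways. One sums over correlated periodic orbits~\cite{orbits}. The other, due to Andreev, Agam, Simons and Altshuler (AASA)~\cite{AASA}, turns the energy average into a nonlinear $\sigma$-model. AASA concluded that RMT describes any individual system whose trajectories are all unstable and whose classical correlations decay exponentially, so that its Perron--Frobenius spectrum has a gap. Their longer account~\cite{ASAA} also excludes discrete symmetries, and takes the averaging band wide compared with the gap. Genericity is not among these hypotheses.

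In this letter we show that their conclusion admits no proof at that strength, simple or otherwise, because it is false. We then prove a weaker statement, in which a small random term is added to the Hamiltonian.

That chaos allows exceptions is not new. Arithmetic surfaces and cat maps are well known examples~\cite{arith}. Zirnbauer~\cite{Zirnbauer} argued that the $\sigma$-model says nothing about an individual system, and proposed averaging over quantizations with a common classical limit. Rigorous results on smoothed statistics in such ensembles have recently been obtained by Moy~\cite{Moy}. The work closest to our counterexample is that of Gutkin~\cite{Gutkin}, who showed that billiards glued from copies of one cell can have degenerate subspectra without any geometric symmetry. We use this mechanism, in the form of the point--line transplantation familiar from isospectral geometry~\cite{Sunada}. We combine it with an argument that Rudnick, Wigman and Yesha~\cite{RWY} applied to Robin boundary conditions, by which ergodicity makes almost all levels shift equally. Our contribution is an example in which exponential mixing, the absence of isometries and the violation of RMT are all proved. The violation also survives potentials that remove every exact degeneracy.

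We first state the two results. We then construct the surface, check its classical properties, exhibit the level doublets, and show that an arbitrary smooth potential of order $\hbar^2$ fails to separate them. Finally we prove the positive result. Only standard theorems, stated where they are needed, are taken from the literature. Nothing in Refs.~\cite{AASA,ASAA} is used in the proofs.

Consider a Hamiltonian $\hat H$ with classical counterpart $H({\bf x})$, ${\bf x}=({\bf q},{\bf p})$, in $d$ dimensions. Near the energy $E$ the mean spacing $\Delta$ and the dimensionless conductance $g$ are
\begin{equation}
\frac1\Delta=\int\frac{d{\bf x}}{(2\pi\hbar)^d}\,\delta[E-H({\bf x})],
\qquad g=\frac{\hbar}{\Delta},
\label{delta}
\end{equation}
with the classical unit of time fixed. We write the levels as $\epsilon_j=E_j/\Delta$, in increasing order and with multiplicity. In these units a Perron--Frobenius gap is of order $g$. The notation $a\ll b$ means $a/b\to0$ as $\hbar\to0$.

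Let $\langle\cdots\rangle$ be the uniform average over the band $|\epsilon-\epsilon_0|\le N$. With $\rho(\epsilon)=\sum_j\delta(\epsilon-\epsilon_j)$ and $R(s)=\langle\rho(\epsilon+s)\rho(\epsilon)\rangle-1$, put
\begin{equation}
C(\sigma)=\int_{|s|\le\sigma}[R(s)+1]\,ds
=\frac1{2N}\,\#\{(i,j):\ |\epsilon_i-\epsilon_0|\le N,\ |\epsilon_j-\epsilon_i|\le\sigma\}.
\label{C}
\end{equation}
The orthogonal and unitary ensembles both give $C(\sigma)=1+O(\sigma^2)$ for small $\sigma$, the unity coming from $i=j$. Our first result contradicts both.

\medskip
(I) {\em There is a closed connected surface $X$ of negative curvature, with no nontrivial isometry, which covers a smaller surface $Y$ and has the following property. Let
\begin{equation}
\hat H=\tfrac12(-i\hbar\nabla-A)^2+\hbar^2U,
\label{H}
\end{equation}
where $A$ is the lift of a smooth vector potential on $Y$ that is sufficiently small in $C^2$, and $U$ is any smooth real function on $X$. Both are independent of $\hbar$. Then the classical flow on the shell $E=1/2$ is Anosov and exponentially mixing. Nevertheless, if $\epsilon_0\Delta\to1/2$ and $g\ll N\ll\epsilon_0$, then
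\begin{equation}
\liminf_{\hbar\to0}C(\sigma)\ge\frac{11}{7}\qquad\text{for every }\sigma>0.
\label{main}
\end{equation}
The same bound holds for the Gaussian energy average of width $N$ used by AASA.}
\medskip

A nonzero field $dA$ breaks conventional time reversal, and there is no reflection that could restore it. For $A=0$, the limit $\hbar\to0$ is the high energy limit of the single operator $-\frac12\nabla^2+U$. That operator has only simple eigenvalues for a residual set of $U$~\cite{Albert}.

To state the second result, let $F$ be a continuous, compactly supported, real function of $k$ variables. For a spectrum $\{\lambda_j\}$ define
\begin{equation}
S_F(\epsilon)=\sum_{j_1,\dots,j_k\ {\rm distinct}}F(\lambda_{j_1}-\epsilon,\dots,\lambda_{j_k}-\epsilon),
\qquad
m_F=\int d^ks\,F(s)\det\left[\frac{\sin\pi(s_i-s_j)}{\pi(s_i-s_j)}\right].
\label{SF}
\end{equation}
Thus $\langle S_F\rangle$ tests the energy averaged $k$-point function, and $m_F$ is its value in the unitary ensemble.

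\medskip
(II) {\em Suppose that each subinterval $I$ of $[\epsilon_0-2N,\epsilon_0+2N]$ contains $|I|$ levels of $\hat H/\Delta$, up to an error at most $r$, where $r\ge1$. Let $W$ act on the span of these eigenstates as a random complex Hermitian matrix with density proportional to $\exp(-{\rm Tr}\,W^2/2t)$, and as zero on its orthogonal complement. If
\begin{equation}
r\ll t\ll N,
\label{scales}
\end{equation}
then the levels of $\hat H/\Delta+W$ satisfy $\langle S_F\rangle\to m_F$ in mean square, for every $k$ and $F$.}
\medskip

Because the convergence is in mean square, (II) describes the energy average for a typical single realization of $W$.

We begin the proof of (I) with the Fano plane. Its 7 points $P$ and 7 lines $L$ are the one- and two-dimensional subspaces of $\mathbb F_2^3$. Each point lies on three lines, and two distinct points lie on exactly one common line. There are 21 {\em flags}, that is, pairs $(P,L)$ with $P$ on $L$. The group $\Gamma=GL(3,\mathbb F_2)$ permutes the flags transitively. It is generated by an elementary matrix and the cyclic permutation of coordinates, since conjugates and commutators of these give all elementary matrices.

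Let $Y$ be a closed orientable surface of genus two. Its fundamental group has generators $a_1,b_1,a_2,b_2$ and the relation $[a_1,b_1][a_2,b_2]=1$. Sending $a_1,a_2$ to the two generators of $\Gamma$, and $b_1,b_2$ to the identity, maps this group onto $\Gamma$. The action on flags then defines a connected covering $\Pi:X\to Y$ with 21 sheets. The action on points defines a covering $X_7\to Y$ with 7 sheets. Both will carry the metric and vector potential lifted from $Y$.

We choose the metric so as to exclude isometries. In a hyperbolic metric on $Y$, mark the vertices of a triangle with sides $3\delta,4\delta,5\delta$, where $\delta$ is far below the injectivity radius. Take a smooth function $\kappa$ with $-1-\theta\le\kappa\le-1$ which equals $-1$ exactly at these vertices. Every smooth negative function on $Y$ is the curvature of a conformally rescaled metric~\cite{Berger}, and we use the metric with curvature $\kappa$. Its conformal factor $e^{2\omega}$ satisfies $\nabla^2\omega=|\kappa|e^{2\omega}-1$, with the hyperbolic Laplacian. The maximum principle gives $(1+\theta)^{-1}\le e^{2\omega}\le1$. For small $\theta$ the triangle therefore remains small, scalene and nondegenerate, and its 21 lifts remain far apart compared with their size.

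An isometry $\varphi$ of $X$ permutes the maxima of the curvature. It must then send each lifted triangle to a lifted triangle, matching corresponding vertices and sides. The local isometries $\Pi\circ\varphi$ and $\Pi$ thus have the same value and differential at a vertex, so they coincide on all of $X$. Hence $\varphi$ is a deck transformation, and permutes the flags in a way that commutes with $\Gamma$. The upper triangular matrices fix exactly one flag, so $\varphi$ fixes this flag too. A deck transformation with a fixed point is the identity.

Next we check the classical hypotheses. In terms of the velocity ${\bf p}-A$, the shell $H=\frac12|{\bf p}-A|^2=\frac12$ is the unit tangent bundle of $X$. The flow on it preserves the normalized Liouville measure $\mu$. For small $A$ its generator is $C^1$ close to that of the geodesic flow. Geodesic flows in negative curvature are Anosov, and this property is open~\cite{Anosov}. All trajectories are therefore unstable.

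A volume preserving Anosov flow on a closed connected manifold is ergodic, and it is either mixing or a suspension of an Anosov diffeomorphism~\cite{Anosov}. In dimension three such a suspension is a torus bundle over a circle, which has a solvable fundamental group. The fundamental group of our shell maps onto the nonsolvable group $\Gamma$, so the flow is mixing. Finally, a smooth mixing Anosov flow in dimension three has exponentially decaying correlations for H\"older observables, in every equilibrium measure with H\"older potential~\cite{TZ}. This includes $\mu$, and proves the classical part of (I).

The doublets can be written down explicitly when $U=0$. Locally a wave function on $X$ is a family $\psi(y;P,L)$ with $y\in Y$, and $\hat H$ acts on $y$ alone. Let $a(y;P)$ and $b(y;P)$ be eigenfunctions on $X_7$ with the same energy, satisfying $\sum_Pa=\sum_Pb=0$. Then
\begin{equation}
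\psi(y;P,L)=a(y;P)+\sum_{P'\ {\rm on}\ L}b(y;P')
\label{doublet}
\end{equation}
solves the eigenvalue equation on $X$ at that energy. It is globally defined because $\Gamma$ preserves incidence.

The linear map $(a,b)\mapsto\psi$ is injective. Indeed, if $\psi=0$, then $a$ has the same value at any two points of a line. It is therefore independent of $P$, and vanishes because its sum does. Adding Eq.~(\ref{doublet}) over the three lines through $P$ now gives
\begin{equation}
0=3b(y;P)+\sum_{P'\ne P}b(y;P')=2b(y;P).
\end{equation}
Thus a level of multiplicity $m$ among the zero-sum functions on $X_7$ has multiplicity at least $2m$ on $X$.

To count these levels we use the local Weyl law~\cite{Weyl}. For an operator (\ref{H}) on a closed surface, with orthonormal eigenfunctions $\psi_j$, and a smooth compactly supported symbol ${\cal O}$, it states that
\begin{equation}
\sum_{E'\le E_j\le E''}(\psi_j,\hat{\cal O}\psi_j)
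=\int_{E'\le H\le E''}\frac{d{\bf x}}{(2\pi\hbar)^2}\,{\cal O}({\bf x})+O(1/\hbar),
\label{weyl}
\end{equation}
uniformly for $E',E''$ near $1/2$. The same formula with ${\cal O}=1$ counts the levels. Here $1/\Delta={\rm Area}(X)/2\pi\hbar^2$, so the error is $O(g)=o(N)$. Up to $o(N)$, our energy band contains $2N$ levels of $X$, $\frac7{21}2N$ levels of $X_7$, and $\frac1{21}2N$ levels of $Y$. The zero-sum functions on $X_7$ form the orthogonal complement of the functions lifted from $Y$. For $U=0$ the band therefore contains
\begin{equation}
\left[\tfrac27+o(1)\right]2N\quad\text{disjoint pairs of equal levels of }X.
\label{pairs}
\end{equation}

Now we switch on $U$, which need not respect the covering. Its size $\hbar^2$ is comparable to $\Delta$, so it might be expected to separate the pairs. Ergodicity prevents this. Subtracting a constant from $U$ only shifts $\epsilon_0$, so we may assume $\int U\,d\mu=0$. Let $\epsilon_j(\nu)$ and $\psi_j(\nu)$ belong to the operator (\ref{H}) with potential $\nu\hbar^2U$, where $0\le\nu\le1$. By the min--max principle,
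\[
|\epsilon_j(\nu)-\epsilon_j(\nu')|\le c_U|\nu-\nu'|,\qquad c_U=(\hbar^2/\Delta)\max|U|,
\]
and $c_U$ does not depend on $\hbar$. Let $J$ be the set of indices with $|\epsilon_j(0)-\epsilon_0|\le N-c_U$. These $2N+o(N)$ levels stay in the band for all $\nu$, and Eq.~(\ref{pairs}) applies to them at $\nu=0$.

For fixed $\nu$ we repeat the usual proof of quantum ergodicity~\cite{QE}. Let $\hat U_T$ be the average of the Heisenberg operator of $U$ over the times $[0,T]$, and let $U_T({\bf x})$ be the corresponding classical average. The operators $U$ and $\hat U_T$ have the same diagonal elements. By Egorov's theorem~\cite{Zworski}, at fixed $T$ the operator $\hat U_T$ acts on states in the band as the quantization of $U_T$, up to $O(\hbar)$ in norm. Equation~(\ref{weyl}) then gives
\begin{equation}
\frac1{2N}\sum_{j\in J}|(\psi_j,U\psi_j)|^2
\le\frac1{2N}\sum_{|\epsilon_j-\epsilon_0|\le N}\|\hat U_T\psi_j\|^2
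\longrightarrow\int U_T^2\,d\mu .
\label{qe}
\end{equation}
The last integral tends to zero as $T\to\infty$, by ergodicity. Hence the left side tends to zero with $\hbar$, for any choice of eigenbasis.

By analytic perturbation theory~\cite{Kato}, for almost every $\nu$ there is an eigenbasis in which $d\epsilon_j/d\nu=(\hbar^2/\Delta)(\psi_j,U\psi_j)$. It follows that
\begin{equation}
\frac1{2N}\sum_{j\in J}|\epsilon_j(1)-\epsilon_j(0)|
\le\int_0^1d\nu\,\frac1{2N}\sum_{j\in J}\left|\frac{d\epsilon_j}{d\nu}\right|\longrightarrow0 .
\label{shift}
\end{equation}
Here the integrand is uniformly bounded, and it tends to zero by Eq.~(\ref{qe}) and the Cauchy--Schwarz inequality. So only $o(N)$ of the levels in $J$ move by more than $\sigma/2$, and all but $o(N)$ of the pairs (\ref{pairs}) remain within distance $\sigma$. Each such pair is counted twice in Eq.~(\ref{C}). Together with the terms $i=j$ this gives $C(\sigma)\ge1+\frac47-o(1)$, which is Eq.~(\ref{main}).

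The Gaussian average of width $N$ is a mixture of uniform averages of half-width $MN$, with probability density $\sqrt{2/\pi}\,M^2e^{-M^2/2}$ on $M>0$. Equation~(\ref{main}) holds for each fixed $M$, and $C(\sigma)\ge0$. Fatou's lemma gives the same bound for the mixture. This completes the proof of (I).

The example also suggests what the $\sigma$-model leaves out. At $U=0$, summing over the flags that share a point, or over those that share a line, defines operators that commute with $\hat H$. They connect different sheets, a finite distance apart, and have no smooth Wigner symbols. A theory restricted to smooth functions on phase space cannot see them. This is a concrete instance of the objection in Ref.~\cite{Zirnbauer}.

We turn to (II). The sine kernel for a fixed matrix plus a Gaussian one is known, and its derivation from a double contour integral is due to Br\'ezin and Hikami and to Johansson~\cite{BHJ}. Later versions include Refs.~\cite{EPRSY,later,CNV}. The closest is Theorem~1.2 of Claeys, Neuschel and Venker~\cite{CNV}, which allows a variable density but also requires $t$ to exceed a power of $\ln N$. Their method uses a curved contour that depends on all the levels, and divides the integral into seven parts. We use their decomposition of the kernel and their monotonicity argument on the vertical line, with straight contours as in Refs.~\cite{BHJ,EPRSY}. For constant density, one convexity inequality then controls the whole integral, and the logarithmic condition is not needed.

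Put $\epsilon_0=0$. Let $\epsilon_1,\dots,\epsilon_n$ now denote the unperturbed levels in $[-2N,2N]$, and let $D(z)=\prod_j(z-\epsilon_j)$. For large $N$ the remaining levels do not contribute to $\langle S_F\rangle$. Suppose first that the $\epsilon_j$ are distinct. By the Harish-Chandra--Itzykson--Zuber formula~\cite{IZ}, the perturbed levels have joint density proportional to
\[
\det[\lambda_i^{\,j-1}]\,\det[p_j(\lambda_i)],\qquad p_j(y)=(2\pi t)^{-1/2}e^{-(y-\epsilon_j)^2/2t}.
\]
The $k$-point functions of such a density are $\det[K(y_i,y_j)]$, with $K(y,y')=\sum_jp_j(y)q_j(y')$. Here the $q_j$ are polynomials of degree less than $n$ satisfying $\int p_iq_j\,dy=\delta_{ij}$~\cite{Borodin}.

These polynomials are explicit. Let $l_j(w)=D(w)/[(w-\epsilon_j)D'(\epsilon_j)]$, so that $l_j(\epsilon_i)=\delta_{ij}$. Let $\xi,\xi'$ be independent centered real Gaussians of variance $t$, and write $\mathbb E$ for expectation. For any real $u$, a shift of contour gives
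\begin{equation}
q_j(y)\equiv\mathbb E\,l_j(y+i\xi)=\frac1{i\sqrt{2\pi t}}\int_{u-i\infty}^{u+i\infty}dw\,e^{(w-y)^2/2t}\,l_j(w).
\end{equation}
Then $\int p_iq_j\,dy=\mathbb E\,l_j(\epsilon_i+\xi'+i\xi)=l_j(\epsilon_i)$, as required, because the distribution of $\xi'+i\xi$ is rotation invariant.

The sum over $j$ in $K$ is the sum of the residues of $e^{-(z-y)^2/2t}D(w)/[(w-z)D(z)]$ at $z=\epsilon_j$. Integrate this function counterclockwise around a strip $|{\rm Im}\,z|<\eta$. When $|{\rm Im}\,w|<\eta$ there is an additional pole at $z=w$, and removing its contribution yields
\begin{align}
K(y,y')={}&\frac1{2\pi it}\int_{u-i\eta}^{u+i\eta}dw\,e^{[(w-y')^2-(w-y)^2]/2t}\nonumber\\
&+\frac1{(2\pi i)^2t}\int_{u-i\infty}^{u+i\infty}dw\oint\frac{dz}{w-z}\,
e^{[(w-y')^2-(z-y)^2]/2t}\,\frac{D(w)}{D(z)} .
\label{kernel}
\end{align}
The singularities where the contours cross are integrable. The expression is continuous in the $\epsilon_j$, so it gives the correlation functions for coincident levels as well.

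Fix an energy $x$ with $|x|\le N$. All estimates below are uniform in $x$. Define
\[
\Phi(z)=e^{(z-x)^2/2t}D(z),\qquad G(z)=\sum_j\frac1{z-\epsilon_j},
\]
and let $f=\ln\Phi$ in the upper half plane. Thus $f'=(z-x)/t+G$. By the counting hypothesis and integration by parts, any sum $\sum_j\phi(\epsilon_j)$ differs from $\int_{-2N}^{2N}\phi$ by at most $r(\sup|\phi|+\int|\phi'|)$. For $v={\rm Im}\,z>0$ this gives
\begin{equation}
G(z)=\ln(z+2N)-\ln(z-2N)+O(r/v),\qquad |G'(z)|\le\frac2v+\frac{5r}{v^2}.
\label{G}
\end{equation}

On the rectangle $|{\rm Re}\,z|\le3N/2$, $3t\le v\le4t$, Eqs.~(\ref{scales}) and (\ref{G}) give ${\rm Re}\,G=O(1)$ and ${\rm Im}\,G=-\pi+o(1)$. The map $z\mapsto x-tG(z)$ therefore sends the rectangle into itself. By Brouwer's theorem it has a fixed point $\zeta$. We choose the contours in Eq.~(\ref{kernel}) by setting $\zeta=u+i\eta$, so that
\begin{equation}
f'(\zeta)=0,\qquad \eta/t\to\pi .
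\label{saddle}
\end{equation}

The second bound in Eq.~(\ref{G}) supplies the convexity inequality. Once $r/t$ is small,
\begin{equation}
{\rm Re}\,f''(z)\ge\frac1t-\frac2{3t}-\frac{5r}{9t^2}\ge\frac1{4t}
\qquad\text{on the entire half plane }{\rm Im}\,z\ge3t.
\label{convex}
\end{equation}
We claim that, with an absolute constant $c>0$ and for all real $s$ and $v$,
\begin{equation}
|\Phi(u+s\pm i\eta)|\ge|\Phi(\zeta)|\,e^{cs^2/t},\qquad
|\Phi(u+iv)|\le|\Phi(\zeta)|\,e^{-c(|v|-\eta)^2/t}.
\label{gauss}
\end{equation}
Since $|\Phi(\bar z)|=|\Phi(z)|$, it suffices to work in the closed upper half plane. Integrating Eq.~(\ref{convex}) twice from $\zeta$ proves the first bound, and the second for $v\ge3t$, with $c=1/8$. For the remaining values of $v$ we use
\[
\frac{\partial}{\partial v}\ln|\Phi(u+iv)|=v\Big[\sum_j\frac1{(u-\epsilon_j)^2+v^2}-\frac1t\Big].
\]
The bracket decreases with $v>0$ and vanishes at $v=\eta$. Hence $|\Phi(u+iv)|\le|\Phi(u+3it)|$ for $0\le v\le3t$. In that range Eq.~(\ref{saddle}) eventually gives $\eta-3t\ge(\eta-v)/40$, so the claim holds with a smaller $c$.

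Now set $y=x+\alpha$ and $y'=x+\beta$, with $\alpha,\beta$ bounded, and let $h(\alpha)=\exp[\alpha(u-x)/t-\alpha^2/2t]$. Equation~(\ref{kernel}) becomes
\begin{equation}
\frac{h(\beta)}{h(\alpha)}K(x+\alpha,x+\beta)=\frac{\sin[(\alpha-\beta)\eta/t]}{\pi(\alpha-\beta)}
+\frac1{(2\pi i)^2t}\int dw\oint\frac{dz}{w-z}\,\frac{\Phi(w)}{\Phi(z)}\,e^{[\alpha(z-u)-\beta(w-u)]/t}.
\label{sine}
\end{equation}
Write $z=u+s\pm i\eta$, $w=u+iv$ and $\varrho^2=s^2+(|v|-\eta)^2$. Then $|w-z|\ge\varrho$. Using Eq.~(\ref{gauss}) and polar coordinates, we bound the last term of Eq.~(\ref{sine}) by a constant times
\begin{equation}
\frac1t\int_0^\infty d\varrho\;e^{(-c\varrho^2+|\alpha|\varrho)/t}=O(t^{-1/2}).
\end{equation}
This tends to zero since $t\gg r\ge1$. The factors $h$ cancel in determinants, and $\eta/t\to\pi$. We conclude that $\mathbb E\,S_F(x)\to m_F$ for every $F$, uniformly in $|x|\le N$.

It remains to pass from the ensemble average to the energy average. For fixed $\ell$, let $Z(x)$ be the average of $S_F$ over $[x,x+\ell]$. Both $Z(x)$ and $Z(x)^2$ are finite sums of statistics of the form (\ref{SF}), as one sees by grouping coincident indices. Hence $\mathbb E[Z(x)-m_F]^2$ converges, uniformly in $x$, to the variance $V(\ell)$ of the same quantity in the sine process. In that process the covariance of $S_F(\epsilon)$ and $S_F(\epsilon')$ is bounded. It tends to zero as $|\epsilon-\epsilon'|\to\infty$, because the off-diagonal blocks of the sine determinant do. Thus $V(\ell)\to0$ as $\ell\to\infty$.

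Divide the band into intervals of length $\ell$ and one shorter remainder, whose contribution has root mean square $O(\ell/N)$. The triangle inequality gives
\begin{equation}
\limsup\ \mathbb E\left[\langle S_F\rangle-m_F\right]^2\le V(\ell).
\end{equation}
Letting $\ell\to\infty$ completes the proof of (II).

The perturbation in (II) can be made invisible to the classical dynamics. Let $\hat H$ be a Schr\"odinger operator with smooth coefficients on a closed manifold of dimension $d\ge2$. Let $E=\epsilon_0\Delta$ be a regular energy whose shell is nonempty and has periodic orbits of total measure zero. Ergodicity implies this last condition, since almost every orbit is then dense in the shell. The refined Weyl law~\cite{DG} states that, for fixed $c_1<c_2$, the interval $[E+c_1\hbar,E+c_2\hbar]$ contains $(c_2-c_1)g+o(g)$ levels. By monotonicity this is uniform for bounded $c_1,c_2$.

We may therefore take $N=Mg$, with $M\to\infty$ so slowly that $Mr\ll g$, and set $t=\sqrt{rg/M}$. Then $r\ll t\ll g/M$, and (II) applies. The norm of a large $n\times n$ Gaussian matrix is $[2+o(1)]\sqrt{nt}$ in probability~\cite{AGZ}, and here $n=4N+O(r)$. With probability tending to one,
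\begin{equation}
\|\Delta W\|\le5\Delta\sqrt{Nt}=o(\Delta g)=o(\hbar).
\end{equation}
At any fixed time $\tau$, the propagators of $\hat H$ and $\hat H+\Delta W$ differ in norm by at most $|\tau|\,\|\Delta W\|/\hbar\to0$. The two operators thus have the same classical limit, and the second has unitary Wigner--Dyson statistics on a band wide compared with $g$. This applies in particular to the operators of (I).

This result is weaker than what AASA claimed. The term $W$ is random and nonlocal, and it breaks time reversal, so only the unitary class is obtained. Nothing is proved about corrections to RMT. The randomness cannot be dropped in favor of a statement about all perturbations of norm $o(\hbar)$: rounding each $\epsilon_j$ to an integer changes $\hat H$ by at most $\Delta$ and makes every spacing an integer. Moreover, the proof never uses the Perron--Frobenius gap, and applies equally to a flat torus.

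To conclude, unstable trajectories, exponential relaxation and the absence of geometric symmetry do not force level repulsion in an individual system. For the operators just considered, unitary Wigner--Dyson statistics do follow from a Gaussian perturbation that leaves the classical limit unchanged. Our counterexample allows any $U$, but its metric and magnetic field are lifted from a smaller surface and so are not generic. It leaves open the BGS conjecture for generic Hamiltonians, as well as for particular systems such as the Sinai billiard.

\end{document}
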